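# The Monte Carlo Error of Piecewise Linear CVaR Robust Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust problem based on the conditional value-at-risk (CVaR) with an infinite uncertainty set is usually solved by Monte Carlo sampling. With $n$ variables and $N$ samples, bounds on the whole solution vector give accuracy $\sqrt{n/N}$. We show that each linear functional of the solution has error only $1/\sqrt N+n/N$, up to logarithms, once $N$ exceeds about $n^{3/2}$. This holds for affine costs and absolute residuals without inequality constraints. We assume normalized cost gradients of length $O(\sqrt n)$, a bounded Lipschitz conditional density near the value-at-risk, and a well-conditioned Hessian at the exact solution.

For CVaR regression with maximal leverage $h\le1$, under the same density and Hessian conditions, $K\gg1+\sqrt{nh}\,\log^2(nN)$ samples per observation make the Monte Carlo error of each prediction negligible on the scale of its least squares standard error. An example shows that the term $\sqrt{nh}$ is necessary. The upper bounds come from a martingale which approximates the sampled solution far more closely than the classical linear expansion does.

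**Key words.** Conditional Value-at-Risk, Monte Carlo Sampling, Support Vector Regression, Bahadur Representation, Increasing Dimension.

## 1 Introduction

Minimizing CVaR [12] is a compromise between minimizing the average cost and minimizing the worst cost. Takeda & Kanamori [15] applied it to learning with measurement error. They attach an uncertainty set to each observation, draw samples from these sets, and solve the resulting $\nu$-support vector regression problem [13]. They ask how many samples are needed, and they bound the error of the optimal value by Vapnik–Chervonenkis theory. Their experiments use 100 samples per observation.

In learning, the quantities of interest are coefficients and predictions, which are linear functionals of the optimal solution. Sampling is adequate when it moves such a quantity by much less than its statistical standard error. The standard theory of sample average approximation [14] gives limit laws in fixed dimension, and finite-sample bounds that control all directions at once. With $K$ samples per observation, the leading error in the worst direction is typically $\sqrt{n/K}$ standard errors. Bounds of the latter kind therefore require $K\gg n$.

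To treat a single functional, one must bound the remainder in the linear expansion of the solution. For piecewise linear objectives this question goes back to Bahadur [1] and Kiefer [7]. In increasing dimension it has been studied mainly for quantile regression [2, 6, 10, 17]. The best bound known to us from these works is $(n^3/N)^{1/4}$ standard errors, up to logarithms. He, Pan, Tan & Zhou [5] obtain better bounds after smoothing the loss. Lei, Bickel & El Karoui [9] treat single coordinates for smooth, strongly convex losses. Neither applies to a sampled CVaR problem, whose loss remains piecewise linear.

This paper proves the following results, under the density and Hessian conditions of Sections 3 and 5.

(i). Consider a sum of independent hinge functions in dimension $d$ with leverage at most $h$, where $\sqrt d\,h$ is small up to logarithms. The remainder for each functional is at most $h^{1/4}+\sqrt{dh}$, up to logarithms (Theorem 3.1). For $d=n$ and $h\asymp n/N$, this replaces $(n^3/N)^{1/4}$ by $(n/N)^{1/4}+n/\sqrt N$. The theorem allows $dh\to\infty$, which is essential for (iii).

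(ii). For affine costs, the error of each functional is governed by the expected number $(1-\beta)N$ of samples in the tail, where $\beta$ is the confidence level (Theorem 3.3).

(iii). For CVaR regression with leverage $h\le1$, $K\gg1+\sqrt{nh}\log^2(nN)$ samples per observation suffice, and $\sqrt{nh}$ cannot be lowered in the worst case (Theorems 5.1 and 5.2). For $m$ observations with $h\asymp n/m$ and $n\ge\sqrt m$, the total sample size is thus about $n\sqrt m$, rather than $nm$.

The proof reveals the kinks of the objective gradually, in nested windows that follow a Newton iteration. Fixing the signs of residuals outside a window is the preprocessing idea of Portnoy & Koenker [11], and Newton steps with shrinking bandwidths appear in [4]. Here the windows are placed on the probability scale. Each kink then survives each stage with probability exactly $1/2$, wherever the iteration has moved. This provides independence at a point that depends on all the samples. We also use chaining with dual Sudakov estimates, in the manner of [3].

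Section 2 fixes notation. Section 3 states the main theorem and applies it to affine costs, and Section 4 proves it. Section 5 treats regression, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Exact and Empirical Problems

Let $f(x,u)$ be a cost, convex in the decision $x\in R^n$, and let $u$ be random. Write $[t]^+=\max\{t,0\}$. For $\beta\in(0,1)$, the CVaR robust problem and its empirical version are

$$
(P)\quad\min_{x,\alpha}\ F_\beta(x,\alpha):=\alpha+\frac{E[f(x,u)-\alpha]^+}{1-\beta},
\qquad
(P_N)\quad\min_{x,\alpha}\ \alpha+\frac{\sum_{k=1}^N[f(x,u_k)-\alpha]^+}{(1-\beta)N},
$$

where $u_1,\dots,u_N$ are independent copies of $u$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

### 2.2 Probabilistic Tools

Besides the scalar inequalities of Hoeffding, Bernstein and Berry–Esseen, we use two known results. In both, $C$ is an absolute constant.

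**Proposition 2.1 (matrix Bernstein inequality [16]).** *Let $X_k$ be independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le b$ and $\|\sum_kEX_k\|\le a$. With probability at least $1-2de^{-t}$,*
$$\Big\|\sum_k(X_k-EX_k)\Big\|\le C(\sqrt{abt}+bt).$$

**Proposition 2.2 (dual Sudakov inequality [8, Section 3.3]).** *Let $\|\cdot\|_*$ be a norm on $R^d$, and let $G$ be a standard Gaussian vector. The Euclidean ball of radius $\rho$ has an $\epsilon$-net for $\|\cdot\|_*$ with at most $\exp\{C(\rho E\|G\|_*/\epsilon)^2\}$ points.*

## 3 Monte Carlo Error of CVaR Robust Problems

### 3.1 Sums of Hinge Functions

We first describe a normalized problem whose exact solution is the origin. Fix $\Lambda\ge1$ and $h\ge1/N$. Let $(\omega_k,\kappa_k)$, $k=1,\dots,N$, be independent pairs with $\kappa_k$ real. They need not be identically distributed. Let $v_k,v_k'\in R^d$ be functions of $\omega_k$, and let $Q$ be a deterministic convex polynomial of degree at most two. We minimize a random convex function $L$ on $R^d$ under the following assumptions.

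**(A1)** On the set $D=\{\theta:|\langle v_k,\theta\rangle|,\,|\langle v'_k,\theta\rangle|\le1/\Lambda\text{ for all }k\}$,
$$L(\theta)=Q(\theta)+\sum_{k=1}^N[\langle v_k,\theta\rangle-\kappa_k]^+ .$$

**(A2)** $\|v_k\|^2\le h$ and $\|v'_k\|^2\le h$ for all $k$, and $\sum_kE\,v_kv_k^\top\preceq I$.

**(A3)** Given $\omega_k$, the law of $\kappa_k$ has a density $p_k$ on $[-1/\Lambda,1/\Lambda]$ which is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

**(A4)** $E\,g(0)=0$ and $H\succeq I/\Lambda$, where
$$g(\theta):=\nabla Q(\theta)+\sum_kv_k\mathbf 1\{\kappa_k\le\langle v_k,\theta\rangle\},\qquad H:=\nabla^2Q+\sum_kE\,p_k(0)v_kv_k^\top .$$

The vectors $v_k'$ serve only to define $D$. In the interior of $D$, $g$ is a subgradient of $L$. The quantities $E\,g(0)$ and $H$ are the gradient and Hessian of the expected objective at the origin. The classical linear approximation of the minimizer is
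$$Z:=-H^{-1}g(0).$$

From now on, $C$ denotes constants that depend only on $\Lambda$, unless stated otherwise. The next theorem is proved in Section 4.

**Theorem 3.1.** *Assume (A1)–(A4). Let $0<\eta\le1/2$ and $\lambda=\log(2dN/\eta)$, and suppose that*
$$\lambda^2\sqrt d\,h\le1/C.\tag{1}$$
*There is a random vector $\tilde\theta$, possibly on an enlarged probability space, with the following properties.*

*(a) With probability at least $1-\eta$, $L$ has a minimizer and every minimizer $\hat\theta$ satisfies*
$$\|\hat\theta-\tilde\theta\|\le C\lambda^2\sqrt{dh}.$$

*(b) For every fixed unit vector $c$, with probability at least $1-\eta$,*
$$|\langle c,\tilde\theta-Z\rangle|\le C\lambda^{3/4}h^{1/4}.$$

**Corollary 3.2.** *Under the same assumptions, for every fixed unit vector $c$, with probability at least $1-\eta$ every minimizer satisfies*
$$|\langle c,\hat\theta\rangle|\le C\Big(\sqrt{\log(2/\eta)}+\lambda^2\sqrt{dh}\Big).$$

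*Proof:* The variable $\langle c,Z\rangle$ is a sum of independent centered terms bounded by $2\Lambda\sqrt h$, with total variance at most $\Lambda^2$. Since $h\lambda\le1$, Bernstein's inequality bounds it by $C\sqrt{\log(2/\eta)}$ with probability at least $1-\eta/3$. Apply Theorem 3.1 with $\eta/3$, and use $\lambda^{3/4}h^{1/4}\le1+\lambda^2\sqrt{dh}$. ∎

### 3.2 Affine Costs

Let $f(x,u)=b(u)+\langle a(u),x\rangle$ with $b(u)$ integrable. Linear equality constraints, such as a budget constraint, may be eliminated beforehand. Let $z^*=(x^*,\alpha^*)$ solve $(P)$, and put
$$\bar a=(a(u),-1),\qquad T=\{f(x^*,u)\ge\alpha^*-1\},\qquad\Sigma=\frac{E[\bar a\bar a^\top\mathbf 1_T]}{1-\beta},\qquad N_\beta=(1-\beta)N.$$
The unit of cost in the definition of $T$ can be changed by rescaling $f$.

**Theorem 3.3.** *Suppose that $\Sigma$ is invertible, $\bar a^\top\Sigma^{-1}\bar a\le R^2$ almost surely, and $\nabla^2F_\beta(z^*)\succeq\Sigma/\Lambda$. Suppose also that, given $a(u)$ and the event $T$, the variable $f(x^*,u)-\alpha^*$ has a density on $[-1,1]$ which is bounded by $\Lambda$ and $\Lambda$-Lipschitz. Let $0<\eta\le1/2$, $\lambda=\log(2nN/\eta)$ and $N_\beta\ge C\lambda^2R^2\sqrt n$. Then for every fixed $c$, with probability at least $1-\eta$, every solution $\hat z$ of $(P_N)$ satisfies*
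$$|\langle c,\hat z-z^*\rangle|\le C\sqrt{c^\top\Sigma^{-1}c}\left(\sqrt{\frac{\log(2/\eta)}{N_\beta}}+\frac{\lambda^2R\sqrt n}{N_\beta}\right).$$

*Proof:* Multiply the objective of $(P_N)$ by $N_\beta$ and set $\theta=(N_\beta\Sigma)^{1/2}(z-z^*)$. Let $\omega_k$ record $a(u_k)$ and whether $T$ occurs for $u_k$. Put $v'_k=(N_\beta\Sigma)^{-1/2}\bar a(u_k)$.

If $T$ occurs, put $v_k=v'_k$ and $\kappa_k=\alpha^*-f(x^*,u_k)$. Otherwise the $k$-th hinge vanishes on $D$, and we put $v_k=0$ and $\kappa_k=2$. Then (A1)–(A4) hold with $d=n+1$ and $h=R^2/N_\beta$. Taking a trace gives $R^2\ge(1-\beta)d$, so $h\ge1/N$. Corollary 3.2 gives the claim. ∎

**Example 3.4.** Let $a(u)$ have mean zero, identity covariance and length $O(\sqrt n)$. Let $b(u)$ be standard logistic and independent of $a(u)$. Then $x^*=0$, $I\preceq\Sigma\preceq eI$ and $\nabla^2F_\beta(z^*)=\beta I$. The assumptions hold with $R^2=O(n)$ and a single $\Lambda$ for all $\beta\ge1/2$. For fixed $\eta$ and $N_\beta$ above a constant multiple of $\lambda^2n^{3/2}$, each coordinate has error $O(N_\beta^{-1/2}+\lambda^2n/N_\beta)$.

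## 4 Convergence of the Empirical Solution

We choose large constants $C_1,C_2,C_3$ in this order. The constant in (1) is chosen last, so that $h\lambda$ and $\lambda^2\sqrt d\,h$ are as small as needed.

Call an event *likely* if it fails with probability at most $e^{-10\lambda}$. Fewer than $e^{4\lambda}$ likely events are used, so they hold together with probability at least $1-\eta$.

### 4.1 Nested Windows

Let $\Phi_k$ be the conditional distribution function of $\kappa_k$ given $\omega_k$. After enlarging the probability space, there are independent uniform variables $\xi_k$ on $[0,1]$, independent of $\omega=(\omega_k)_k$, such that
$$\kappa_k\le t\iff\xi_k\le\Phi_k(t).$$

Let $\mathcal T$ consist of the coordinate vectors and the normalizations of all nonzero $v_k$ and $v'_k$. Define $\|\theta\|_*=\max_{e\in\mathcal T}|\langle e,\theta\rangle|$, so that $\|\theta\|_*\le\|\theta\|\le\sqrt d\,\|\theta\|_*$. Indices with $v_k=0$ are omitted from all sums and windows below.

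For $s\in[0,1]$ and $0<\delta\le1$, let $I(s,\delta)$ be the closed subinterval of $[0,1]$ of length $\delta$ whose midpoint is nearest to $s$.

**Lemma 4.1.** *The interval $I(s,\delta)$ contains all points of $[0,1]$ within $\delta/2$ of $s$. If $|s-s'|\le\delta/8$, then $I(s',\delta/2)\subset I(s,\delta)$. In that case the right endpoints differ by at least $\delta/8$ when $s+\delta/2\le1$, and the left endpoints do so when $s-\delta/2\ge0$.*

*Proof:* The right endpoint of $I(s,\delta)$ is $\min\{1,\max\{s+\delta/2,\delta\}\}$, and
$$\max\{s'+\delta/4,\ \delta/2\}\le\max\{s+\delta/2,\ \delta\}-\delta/8.$$
The left endpoints are handled by reflection. ∎

Let $J$ be the largest integer with $2^{-J}\ge C_2h\lambda$. Then $0\le J\le\log_2N$. Let $b_k\le1$ be the smallest integer power of two that is at least $\|v_k\|/\sqrt h$. For every integer $j\le J$ with $2^{-j}b_k\le1$, negative $j$ included, put
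$$\delta_{j,k}=2^{-j}b_k .$$

We construct points $\theta_j$, starting from $\theta_j=0$ for $j\le0$. Once $\theta_j$ is known, set
$$s_{j,k}=\Phi_k(\langle v_k,\theta_j\rangle),\qquad W_{j,k}=I(s_{j,k},\delta_{j,k}),\qquad A_j=\{k:\xi_k\in W_{j,k}\}.$$
For $0\le j\le J$, let $\mathcal F_j$ be generated by $\omega$, the sets $A_0,\dots,A_j$, and the values $\xi_k$ for $k\notin A_j$. Define
$$G_j(\theta)=\nabla Q(\theta)+\sum_{k\notin A_j}v_k\mathbf 1\{\xi_k\le\Phi_k(\langle v_k,\theta\rangle)\}+\sum_{k\in A_j}v_k\frac{\big|W_{j,k}\cap[0,\Phi_k(\langle v_k,\theta\rangle)]\big|}{\delta_{j,k}},$$
where $|\cdot|$ denotes length. Put $G_{-1}=0$, $G_{J+1}=g$ and
$$\zeta_j=G_j(\theta_j)-G_{j-1}(\theta_j).$$
For $0\le j\le J$, the next point is
$$\theta_{j+1}=\begin{cases}\theta_j-H^{-1}\zeta_j&\text{if }\|H^{-1}\zeta_j\|_*\le C_1\sqrt{2^{-j}\lambda},\\ \theta_j&\text{otherwise (the step is rejected).}\end{cases}$$
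Finally, let $\tilde\theta=\theta_{J+1}$ and $\tilde s_k=s_{J+1,k}=\Phi_k(\langle v_k,\tilde\theta\rangle)$.

The rejection rule gives, for every outcome,
$$\|\theta_j\|_*\le4C_1\sqrt\lambda .\tag{2}$$
In particular, every $\langle v_k,\theta_j\rangle$ lies in the interval of (A3). If $C_2\ge(8\Lambda C_1)^2$, then $\|v_k\|\le\sqrt h\,b_k$ gives
$$|s_{j+1,k}-s_{j,k}|\le\Lambda C_1\sqrt{2^jh\lambda}\ \delta_{j,k}\le\delta_{j,k}/8 .$$
By Lemma 4.1 the windows are nested, and
$$|s_{i,k}-s_{j,k}|\le\delta_{j,k}/4,\qquad s_{i,k}\in W_{j,k}\qquad(j\le i\le J+1).\tag{3}$$

Let $\ell_k$ be the largest $j\le J$ with $\xi_k\in W_{j,k}$. It exists because the first window is $[0,1]$. If $\ell_k=j<J$, let $V_k$ be the fraction of $W_{j,k}\setminus W_{j+1,k}$ that lies to the left of $\xi_k$. If $\ell_k=J$, let $V_k$ be an independent uniform variable.

**Lemma 4.2.** *Given $\mathcal F_j$, the variables $\xi_k$, $k\in A_j$, are independent and uniform on their windows $W_{j,k}$. Given $\omega$, all the variables $\ell_k,V_k$ are independent, $V_k$ is uniform on $[0,1]$, and $\Pr\{\ell_k\ge j\mid\omega\}=\delta_{j,k}$.*

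*Proof:* The windows with $j\le0$ depend only on $\omega$. This gives the first claim for $j=0$, and the stated law for exits up to that stage.

Assume the first claim for some $j$ with $0\le j<J$. The window $W_{j+1,k}$ is an $\mathcal F_j$-measurable subinterval of $W_{j,k}$ of half the length. Hence, given $\mathcal F_j$, the indices in $A_j$ survive independently with probability $1/2$. The survivors are independent and uniform on their new windows, and the other indices receive independent uniform values $V_k$. This proves the first claim for $j+1$. The conditional law of the survival indicators and the new values $V_k$ depends on the past only through $A_j$, and it is a product law. The second claim follows. ∎

### 4.2 The Point $\tilde\theta$ Is Almost Stationary

For $0\le j\le J$, define
$$S_j=\sum_{k\in A_j}\frac{v_kv_k^\top}{\delta_{j,k}},\qquad H_j=\nabla^2Q+\sum_{k\in A_j}p_k(0)\frac{v_kv_k^\top}{\delta_{j,k}} .$$
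By Lemma 4.2 the summands are independent, $ES_j\preceq I$ and $EH_j=H$. Also $\|v_k\|^2/\delta_{j,k}\le2^jh$. For large $C_2$, Proposition 2.1 shows that the following events are likely:
$$\|S_j\|\le2,\qquad\|H_j-H\|\le C\sqrt{2^jh\lambda}.\tag{4}$$
For the same reason, it is likely that
$$\sum_kv_kv_k^\top\preceq2I,\qquad\nabla^2Q+\sum_kp_k(0)v_kv_k^\top\succeq\frac{3}{4\Lambda}I.\tag{5}$$

**Lemma 4.3.** *On an intersection of likely events, no step is rejected and $\|g(\tilde\theta)\|\le C\lambda^2\sqrt{dh}$.*

*Proof:* Let $1\le j\le J+1$. The point $\theta_j$ is $\mathcal F_{j-1}$-measurable. By Lemma 4.2,
$$\zeta_j=\sum_{k\in A_{j-1}}\varepsilon_kv_k,$$
where, given $\mathcal F_{j-1}$, the $\varepsilon_k$ are independent, centered and bounded by one. The event $\|S_{j-1}\|\le2$ belongs to $\mathcal F_{j-1}$ and implies $\sum_{k\in A_{j-1}}v_kv_k^\top\preceq2^{2-j}I$. So, for any unit vector $c$ determined by $\omega$, Hoeffding's inequality makes it likely that
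$$|\langle c,\zeta_j\rangle|\le C\sqrt{2^{-j}\lambda},\tag{6}$$
with an absolute constant $C$.

For $j=0$, we have $E\zeta_0=Eg(0)=0$. Thus $\zeta_0$ is a sum of independent centered vectors of length at most $2\sqrt h$, with total covariance at most $I$. Bernstein's inequality gives (6) for fixed $c$. It also gives (6) when $c$ depends on a single $\omega_k$, after we separate the $k$-th summand.

Apply (6) to the directions $H^{-1}e$, $e\in\mathcal T$. Since $\|H^{-1}\|\le\Lambda$, no step is rejected if $C_1$ is large. Apply it also to the coordinate vectors with $j=J+1$. Since $2^{-J}<2C_2h\lambda$, we get $\|\zeta_{J+1}\|\le C\lambda\sqrt{dh}$.

Write $\Delta_j=\theta_{j+1}-\theta_j=-H^{-1}\zeta_j$. By (3), both $s_{j,k}$ and $s_{j+1,k}$ lie in $W_{j,k}$. The indicators with $k\notin A_j$ therefore agree at $\theta_j$ and $\theta_{j+1}$, and
$$G_j(\theta_{j+1})-G_j(\theta_j)=\nabla^2Q\,\Delta_j+\sum_{k\in A_j}v_k\frac{s_{j+1,k}-s_{j,k}}{\delta_{j,k}}=\bar H_j\Delta_j .$$
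Here $\bar H_j$ is $H_j$ with $p_k(0)$ replaced by the mean of $p_k$ between $\langle v_k,\theta_j\rangle$ and $\langle v_k,\theta_{j+1}\rangle$. By (2), (4) and (A3), $\|\bar H_j-H_j\|\le C\sqrt{h\lambda}$. Telescoping gives
$$g(\tilde\theta)=\zeta_{J+1}+\sum_{j=0}^J\{G_j(\theta_{j+1})-G_j(\theta_j)+\zeta_j\}=\zeta_{J+1}+\sum_{j=0}^J(\bar H_j-H)\Delta_j .$$
Each term of the last sum has norm at most
$$C\sqrt{2^jh\lambda}\cdot\sqrt{d\,2^{-j}\lambda}=C\lambda\sqrt{dh}.$$
There are at most $C\lambda$ terms. ∎

### 4.3 Growth around $\tilde\theta$

The function $L$ may be flat near its minimum. The next lemma shows that it has quadratic growth at distance
$$\rho:=C_3\lambda^2\sqrt{dh}$$
from $\tilde\theta$. Put $\gamma=1/(8\Lambda^2)$. By (1) and (2), all $\theta$ with $\|\theta-\tilde\theta\|\le\rho$ satisfy
$$|\langle v_k,\theta\rangle|,\ |\langle v'_k,\theta\rangle|\le4C_1\sqrt{h\lambda}+\sqrt h\,\rho\le\gamma .\tag{7}$$

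**Lemma 4.4.** *If $C_3$ is large, then on an intersection of likely events,*
$$\langle\vartheta,\ g(\tilde\theta+\vartheta)-g(\tilde\theta)\rangle\ge\frac{\rho^2}{512\Lambda}\qquad\text{for all }\vartheta\text{ with }\|\vartheta\|=\rho .$$

*Proof:* Condition on a value of $\omega$ satisfying (5). Then $\sum_k\|v_k\|^2\le2d$. Put $a_k=[p_k(0)-\Lambda\gamma]^+$. We have $p_k\ge a_k$ on $[-\gamma,\gamma]$, and
$$\nabla^2Q+\sum_ka_kv_kv_k^\top\succeq\frac1{2\Lambda}I.\tag{8}$$

*Step 1: a minorant with independent terms.* Put $\sigma_k=1$ if $V_k>1/2$ and $\sigma_k=-1$ otherwise. Put $r_k=\delta_{\ell_k,k}/a_k$ if $\ell_k<J$, $a_k>0$ and $V_k\notin[1/4,3/4]$. In all other cases put $r_k=\infty$. By Lemma 4.2, the pairs $(\sigma_k,r_k)$ are independent. With $t_k=\langle v_k,\vartheta\rangle$, we claim that
$$\langle\vartheta,\ g(\tilde\theta+\vartheta)-g(\tilde\theta)\rangle\ge\vartheta^\top\nabla^2Q\,\vartheta+\sum_k[\sigma_kt_k-r_k]^+ .\tag{9}$$

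The $k$-th hinge contributes $|t_k|$ to the left side if its indicator changes, and zero otherwise. It suffices to show that the indicator changes when $\sigma_kt_k>r_k$. Suppose that $\sigma_k=1$ and $t_k>r_k$, and write $j=\ell_k$. By (7),
$$1\ge\Phi_k(\langle v_k,\tilde\theta\rangle+t_k)\ge\tilde s_k+a_kt_k>\tilde s_k+\delta_{j,k}.$$
Together with (3), this gives $s_{j,k}+\delta_{j,k}/2\le1$. By Lemma 4.1, at least a quarter of $W_{j,k}\setminus W_{j+1,k}$ lies to the right of $W_{j+1,k}$. Since $V_k>3/4$, so does $\xi_k$. As $\tilde s_k\in W_{j+1,k}$, we obtain $\tilde s_k<\xi_k\le\tilde s_k+\delta_{j,k}$, and the indicator changes. The case $\sigma_k=-1$ is symmetric. This proves (9).

*Step 2: the mean.* Lemma 4.2 gives
$$\Pr\{r_k\le t\}\le\Lambda t\qquad(t\ge0).\tag{10}$$
Moreover, for $|t|\le\gamma$,
$$E[\sigma_kt-r_k]^+\ge\tfrac1{64}\big(a_kt^2-4\delta_{J,k}|t|\big).\tag{11}$$
This is trivial if $a_k|t|<4\delta_{J,k}$. Otherwise some $j<J$ has $a_k|t|/4<\delta_{j,k}\le a_k|t|/2$. With probability $\delta_{j,k}/8$, we have $\ell_k=j$, $r_k<\infty$ and $\sigma_kt=|t|$. On this event $\sigma_kt-r_k\ge|t|/2$, which proves (11).

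Let $\epsilon_i=2^{-i}\rho$. Let $\epsilon=\epsilon_{i_0}$ be the first of these numbers that is at most $\rho/(16\Lambda\sqrt d)$. Define
$$Y(\vartheta)=\sum_k\big[\sigma_k\langle v_k,\vartheta\rangle-\epsilon\|v_k\|-r_k\big]^+ .$$
If $\|\vartheta'-\vartheta\|_*\le\epsilon$, then
$$\sum_k[\sigma_kt_k-r_k]^+\ \ge\ Y(\vartheta')\ \ge\ \sum_k\big[\sigma_kt_k-2\epsilon\|v_k\|-r_k\big]^+ .\tag{12}$$
Apply (11) with $|t|=[\,|t_k|-2\epsilon\|v_k\|\,]^+$, for which $t^2\ge t_k^2/2-4\epsilon^2\|v_k\|^2$. Since $\delta_{J,k}\le C\lambda\sqrt h\,\|v_k\|$, the Cauchy–Schwarz inequality gives $\sum_k\delta_{J,k}|t_k|\le C\lambda\sqrt{dh}\,\rho$. Using (8), we obtain
$$\vartheta^\top\nabla^2Q\,\vartheta+EY(\vartheta')\ge\frac{\rho^2}{256\Lambda}-\frac{\rho^2}{2048\Lambda}-C\lambda\sqrt{dh}\,\rho .\tag{13}$$

*Step 3: chaining.* A standard Gaussian vector satisfies $E\|G\|_*\le C\sqrt\lambda$. By Proposition 2.2, the ball of radius $\rho$ has $\epsilon_i$-nets $\mathcal N_i$ for $\|\cdot\|_*$ with $\log|\mathcal N_i|\le C\lambda4^i$. We take $\mathcal N_0=\{0\}$, and note that $Y(0)=0$.

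Let $\vartheta'\in\mathcal N_i$ and $\vartheta''\in\mathcal N_{i-1}$ satisfy $\|\vartheta'-\vartheta''\|_*\le3\epsilon_i$. Write $t'_k,t''_k$ for their inner products with $v_k$. The $k$-th term of $Y(\vartheta')-Y(\vartheta'')$ is bounded by $|t'_k-t''_k|\le3\epsilon_i\sqrt h$. It vanishes unless $r_k\le|t'_k|+|t''_k|$. By (10) and (5), the variance of the sum is at most
$$3\Lambda\epsilon_i\sqrt h\sum_k(|t'_k|+|t''_k|)\,|t'_k-t''_k|\le C\epsilon_i\sqrt h\,\rho^2 .$$
Apply Bernstein's inequality with exponent $C\lambda4^i=C\lambda\rho^2/\epsilon_i^2$, and take a union bound over all such pairs and all $i\le i_0$. It is then likely that every such increment differs from its mean by at most
$$C\rho^2\Big\{\big(\lambda\sqrt h/\epsilon_i\big)^{1/2}+\lambda\sqrt h/\epsilon_i\Big\}.$$
These bounds grow geometrically in $i$, and $\lambda\sqrt h/\epsilon\le32\Lambda/C_3$. Summing along the successive approximations of $\vartheta$, we find that its approximation $\vartheta'\in\mathcal N_{i_0}$ satisfies
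$$|Y(\vartheta')-EY(\vartheta')|\le C\rho^2/\sqrt{C_3}.$$
The constants here and in (13) do not depend on $C_3$. For large $C_3$, the lemma follows from (9), (12) and (13). ∎

### 4.4 Proof of Theorem 3.1

*Proof of (a):* For large $C_3$, Lemmas 4.3 and 4.4 give $\langle\vartheta,g(\tilde\theta+\vartheta)\rangle>0$ whenever $\|\vartheta\|=\rho$. By (7), $g(\tilde\theta+\vartheta)$ is a subgradient of $L$. Hence $L(\tilde\theta+t\vartheta)>L(\tilde\theta+\vartheta)$ for all $t>1$. So $L$ attains its minimum, and does so only within distance $\rho$ of $\tilde\theta$.

*Proof of (b):* Let $j_*$ be the largest integer with $2^{-j_*}\ge8\Lambda C_1\sqrt{h\lambda}$. As $h\lambda$ is small, $0\le j_*\le J$. When no step is rejected,
$$H(Z-\tilde\theta)=\sum_{j=1}^{j_*}\{\zeta_j-G_j(0)+G_{j-1}(0)\}+\sum_{j=j_*+1}^J\zeta_j-\{g(0)-G_{j_*}(0)\}.\tag{14}$$
We take the inner product with the fixed vector $H^{-1}c$, whose length is at most $\Lambda$.

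By (6), the second sum contributes at most $C\sqrt{2^{-j_*}\lambda}\le C\lambda^{3/4}h^{1/4}$. The same bound holds for the last term, by Hoeffding's inequality given $\mathcal F_{j_*}$.

For $j\le j_*$, (2) gives
$$|s_{j,k}-\Phi_k(0)|\le4\Lambda C_1\sqrt{h\lambda}\,b_k\le\delta_{j,k}/2 .$$
Thus $\Phi_k(0)\in W_{j,k}$, and the $j$-th term of the first sum in (14) equals
$$\sum_{k\in A_{j-1}}v_k\,\frac{s_{j,k}-\Phi_k(0)}{\delta_{j,k}}\Big(\mathbf 1\{k\in A_j\}-\frac12\Big).$$
Given $\mathcal F_{j-1}$, the coefficients of the $v_k$ are independent, centered and bounded by $C2^j\sqrt{h\lambda}$. By Hoeffding's inequality and (4), it is likely that this term contributes at most
$$C2^j\sqrt{h\lambda}\,\sqrt{2^{-j}\lambda}=C\lambda\sqrt{2^jh}.$$
The sum of these bounds over $j\le j_*$ is at most $C\lambda^{3/4}h^{1/4}$. ∎

## 5 Applications to Statistical Learning Problems

### 5.1 CVaR Regression

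We are given $m$ observations. Observation $i$ carries a distribution $P_i$ of pairs $(x,y)\in R^n\times R$, which describes its measurement error. We assume that $x$ is bounded and $y$ is integrable. An intercept may be included in $x$. For a convex quadratic regularizer $Q_0$, possibly zero, the exact problem is
$$\min_{w,\alpha}\ Q_0(w)+(1-\beta)m\alpha+\sum_{i=1}^mE_{P_i}\big[\,|y-\langle w,x\rangle|-\alpha\big]^+ .\tag{15}$$
With $N=mK$ independent samples, the empirical problem is
$$\min_{w,\alpha}\ Q_0(w)+(1-\beta)m\alpha+\frac1K\sum_{k=1}^N\big[\,|y_k-\langle w,x_k\rangle|-\alpha\big]^+ .\tag{16}$$
One may draw $K$ samples from each $P_i$, or $N$ samples from their uniform mixture. Up to scaling, these are problems (17) and (18) of [15], with general $P_i$.

Suppose that $\Sigma=\sum_iE_{P_i}xx^\top$ is invertible. Put
$$h=\max_i\ \operatorname*{ess\,sup}_{P_i}\ x^\top\Sigma^{-1}x,\qquad\mathrm{se}(c)=\sqrt{c^\top\Sigma^{-1}c}.$$
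Taking a trace shows that $h\ge n/m$. If only the responses are perturbed, then $h\le1$ is the maximal leverage of the design. In that case $\mathrm{se}(c)$ is the least squares standard error of $\langle c,w\rangle$ for unit noise variance.

#### 5.1.1 Sufficient Number of Samples

Let $(w^*,\alpha^*)$ solve (15), and write $e=y-\langle w^*,x\rangle$. The observations are fixed, and no statistical model is imposed on them. We make two assumptions.

**(R1)** $\alpha^*\ge1/\Lambda$. Under each $P_i$, given $x$ and the sign of $e$, the variable $|e|-\alpha^*$ has a density on $[-1/\Lambda,1/\Lambda]$ which is bounded by $\Lambda$ and $\Lambda$-Lipschitz.

**(R2)** The Hessian of (15) at $(w^*,\alpha^*)$ is at least $\Gamma/\Lambda$, where $\Gamma=\mathrm{diag}(\Sigma,m)$.

For example, perturb each response independently of $x$, using a Lipschitz density $q$ that is positive exactly on $(-1,1)$. If $\alpha^*\ge\alpha_0>0$, then (R1) holds with $\Lambda$ depending only on $q$ and $\alpha_0$. Indeed, any sign for which $|e|$ can exceed $\alpha_0/2$ has conditional probability bounded below. A sufficient condition for (R2) is that the density of $e$ given $x$ is at least $1/\Lambda$ at $\pm\alpha^*$.

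**Theorem 5.1.** *Assume (R1) and (R2). Let $0<\eta\le1/2$, $\lambda=\log(2nN/\eta)$ and $K\ge C\lambda^2\sqrt n\,h$. Under either sampling scheme and for every fixed $c$, with probability at least $1-\eta$, every solution of (16) satisfies*
$$|\langle c,\hat w-w^*\rangle|\le C\,\mathrm{se}(c)\left(\sqrt{\frac{\log(2/\eta)}K}+\frac{\lambda^2\sqrt{nh}}K\right).$$

*Proof:* Multiply (16) by $K$ and put $\theta=(2K\Gamma)^{1/2}(w-w^*,\alpha-\alpha^*)$. Let $\omega_k$ record the observation from which sample $k$ was drawn, the input $x_k$, and the sign $\chi_k\in\{\pm1\}$ of $e_k$. Set
$$v_k=(2K\Gamma)^{-1/2}(-\chi_kx_k,-1),\qquad v'_k=(2K\Gamma)^{-1/2}(\chi_kx_k,-1),\qquad\kappa_k=\alpha^*-|e_k| .$$
The $k$-th loss equals
$$\max\{0,\ \langle v_k,\theta\rangle-\kappa_k,\ \langle v'_k,\theta\rangle-|e_k|-\alpha^*\}.$$
The last entry is nonpositive on $D$, so (A1) holds.

Both $v_k$ and $v_k'$ have squared length at most $(h+1/m)/(2K)\le h/K$. The inequality $(x,1)(x,1)^\top\preceq2\,\mathrm{diag}(xx^\top,1)$ gives $\sum_kEv_kv_k^\top\preceq I$. Assumptions (A3) and (A4), with $2\Lambda$ in place of $\Lambda$, follow from (R1), (R2) and the optimality of $(w^*,\alpha^*)$. Apply Corollary 3.2 in dimension $n+1$ with leverage bound $h/K\ge1/N$. ∎

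Suppose that $h\le1$ and that $\Lambda$ stays bounded. If $K/(1+\sqrt{nh}\log^2(nN))\to\infty$, then the condition on $K$ eventually holds, and the Monte Carlo error divided by $\mathrm{se}(c)$ tends to zero in probability. Replacing $\eta$ by $\eta/m$ gives a bound for $m$ predictions at once.

#### 5.1.2 Necessary Number of Samples

**Theorem 5.2.** *Fix $\beta\in(0,1)$ and an even Lipschitz density $q$ that is positive exactly on $(-1,1)$. Let $n,m_0,K$ be sequences of positive integers with $m_0K\to\infty$ and $n/\log(m_0K)\to\infty$. There are problems (15) with $m=nm_0$, $h=1/m_0$, unperturbed inputs, response perturbations of density $q$, and $Q_0(w)=\mu\|w\|^2/2$ with $\mu>0$, which have the following properties.*

*Conditions (R1) and (R2) hold with $\Lambda=\Lambda(\beta,q)$. If $K$ samples are drawn from each $P_i$ and $c=(1,\dots,1)$, then the unique $\hat w$ satisfies*
$$\liminf\ \Pr\left\{|\langle c,\hat w-w^*\rangle|\ge c_0\,\mathrm{se}(c)\frac{\sqrt{nh}}K\right\}\ge\frac12,$$
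*where $c_0=c_0(\beta,q)>0$.*

*Proof:* In this proof, constants depend on $\beta$ and $q$. Use each coordinate vector as an input $m_0$ times, and give every observation the same response $y^\circ>0$. Put $M=m_0K$, so that $\mathrm{se}(c)\sqrt{nh}/K=n/M$.

Write $w=y^\circ c+t$. Without the regularizer, the objective (16) divided by $m$ is
$$(1-\beta)\alpha+\frac1n\sum_{j=1}^n\frac1M\sum_{k=1}^M\big[\,|u_{jk}-t_j|-\alpha\big]^+,\tag{17}$$
where the $u_{jk}$ are independent with density $q$. Its set $\mathcal S$ of minimizers is nonempty and compact. We show that $\mathcal S$ is wide in the direction $c$.

*Step 1: the location of $\alpha$.* Minimize (17) over $t$, which may be restricted to $[-1,1]^n$. By the uniform law of large numbers and the symmetry of $q$, the minimum for each group converges in $L^1$ to $E[\,|u|-\alpha]^+$. The resulting convex function of $\alpha$ therefore converges pointwise in probability to $(1-\beta)\alpha+E[\,|u|-\alpha]^+$. This limit has a unique minimizer $\alpha_\beta\in(0,1)$. Fix a compact interval $B\subset(0,1)$ with $\alpha_\beta$ in its interior. By convexity, with probability tending to one, every point of $\mathcal S$ has $\alpha\in B$.

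*Step 2: one group.* Fix $\alpha\in B$ and drop the index $j$. We have
$$[\,|s|-\alpha]^+=\tfrac12(|s+\alpha|+|s-\alpha|)-\alpha .$$
So the optimal values of $t$ form the interval $T(\alpha)$ between the two middle points among the $2M$ points $u_k\pm\alpha$. Inside this interval, the nonincreasing function
$$X(t)=\sum_{k=1}^M\big(\mathbf 1\{u_k-\alpha>t\}-\mathbf 1\{u_k+\alpha<t\}\big)$$
vanishes. For small $|t|$, its mean has sign opposite to $t$ and size at least $M|t|/C$. Its variance lies between $M/C$ and $M$. By Chebyshev's inequality, there is a constant $A$ such that $T(\alpha)\subset[-A/\sqrt M,A/\sqrt M]$ with probability at least $3/4$, for large $M$.

Suppose that this inclusion holds and that $|T(\alpha)|<\tau/M$, where $\tau$ is a small constant. The two endpoints then come from different samples. At the left endpoint, the other $M-2$ terms of $X$ have a sum of absolute value at most two. Given the two samples, this has probability at most $C/\sqrt M$ by the Berry–Esseen inequality. A union bound over the two endpoints bounds the probability of the whole event by
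$$4M^2\cdot\frac{2A\|q\|_\infty}{\sqrt M}\cdot\frac{\tau\|q\|_\infty}M\cdot\frac C{\sqrt M},$$
which is at most $1/4$ for small $\tau$. Hence $\Pr\{|T(\alpha)|\ge\tau/M\}\ge1/2$ for all $\alpha\in B$.

*Step 3: all groups.* For fixed $\alpha\in B$, at least $n/4$ groups have $|T_j(\alpha)|\ge\tau/M$, except with probability $e^{-n/8}$. Each $|T_j(\alpha)|$ is $2$-Lipschitz in $\alpha$. Take a union bound over a grid of mesh $\tau/(4M)$ in $B$. Since $n/\log M\to\infty$, with probability tending to one,
$$\sum_j|T_j(\alpha)|\ge\frac{\tau n}{8M}\qquad\text{for all }\alpha\in B.$$
If $\alpha$ is optimal, then $\mathcal S$ contains $\prod_jT_j(\alpha)\times\{\alpha\}$. So the range of $\langle c,t\rangle$ over $\mathcal S$ has length at least $\tau n/(8M)$. The midpoint of this range has a symmetric distribution. Therefore, with probability at least $1/2-o(1)$, some point of $\mathcal S$ has $\langle c,t\rangle\le-\tau n/(16M)$.

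*Step 4: the regularizer.* Compare that point with the regularized solution $\hat w=y^\circ c+\hat t$. For every $\mu>0$ we get $\|y^\circ c+\hat t\|^2\le\|y^\circ c+t\|^2$, and hence
$$\langle c,\hat t\rangle\le\langle c,t\rangle+\|t\|^2/(2y^\circ).$$
Since $T_j(\alpha)\subset[-2,2]$, the choice $y^\circ=64M/\tau$ gives $\langle c,\hat t\rangle\le-\tau n/(32M)$.

For $\mu=0$, the exact problem has the unique solution $(y^\circ c,\alpha_\beta)$, with Hessian $2q(\alpha_\beta)\Gamma$. The exact solution converges to this point as $\mu\to0$. For small enough $\mu>0$, (R1) and (R2) therefore hold and $|\langle c,w^*-y^\circ c\rangle|\le\tau n/(64M)$. The theorem follows with $c_0=\tau/64$. ∎

### 5.2 Quantile Regression

Theorem 3.1 also applies when the randomness lies in the observations. Let $y_k=\langle w^*,x_k\rangle+e_k$, $k=1,\dots,N$, with fixed inputs, invertible $\Sigma=\sum_kx_kx_k^\top$ and maximal leverage $h$. Let the errors be independent with $\Pr\{e_k\le0\}=\tau$. Assume that their densities satisfy (A3) and are at least $1/\Lambda$ at zero.

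The quantile loss of a residual $e-t$ is $\tau(e-t)+[t-e]^+$. Thus (A1)–(A4) hold with $v_k=v'_k=\Sigma^{-1/2}x_k$ and $\kappa_k=e_k$. Under (1), for every unit vector $c$ and with probability at least $1-2\eta$, every $\tau$-th regression quantile $\hat w$ satisfies
$$\big|\langle c,\ \Sigma^{1/2}(\hat w-w^*)-Z\rangle\big|\le C\big(\lambda^{3/4}h^{1/4}+\lambda^2\sqrt{nh}\big).$$

The power $h^{1/4}$ cannot be improved. When the inputs are coordinate vectors, each repeated $1/h$ times, the coefficients are sample quantiles. Their remainder has this order by Kiefer's theorem [7].

## 6 Conclusions

Under a conditional density assumption and a nondegenerate Hessian, a sampled piecewise linear CVaR problem determines each linear functional of its solution much more accurately than bounds on the whole vector suggest. In regression with leverage $h\le1$, the worst-case dependence of the number of samples per observation on the design is $\sqrt{nh}$, up to a squared logarithm. The lower bound arises because sampling creates many short flat pieces in the objective, and their lengths can add up in one direction.

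Several questions remain open. We have not removed the logarithms or treated the range in which (1) fails. The results do not cover active inequality constraints. They also exclude conditional densities that jump near the value-at-risk, which can occur for the uniform distributions on ellipsoids used in [15]. Finally, Theorem 5.2 concerns a worst-case design and equally weighted samples. Other designs or unequal weights may need fewer samples.
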